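# The price of permanent sample deletion in online core and support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online core vector machines (CVMs) and support vector machines (SVMs) save storage by deleting samples for good and retraining on the rest. We determine how much accuracy this must cost, for the minimum enclosing ball and for the hard-margin SVM. With $n$ independent samples in dimension $d$, batch training has expected error at most $(d+1)/(n+1)$. We prove that the best scheme holding at most $m$ samples at a time has worst-case expected error $\Theta(\min\{d/m,\,d^2/n\})$, whenever $C(d+\log n)^3\log(2n)\le m\le n$. The upper bound comes from a one-pass algorithm whose output has exactly the distribution of a batch classifier. The lower bound holds for every deletion rule, even one with unlimited auxiliary memory. We also show that a majority vote of three machines recovers the batch rate.

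**Keywords:** Minimum enclosing ball; Core vector machine; Support vector machine; Online classifier; Sample deletion

## 1. Introduction

SVMs, and the CVMs that train them through a minimum enclosing ball (MEB) [2], are standard tools of pattern recognition. In the hard-margin case they have two useful properties:

- the classifier is determined by at most $d+1$ samples, where $d$ is the dimension of the feature space;
- as a consequence, its expected error after training on $n$ independent samples is at most $(d+1)/(n+1)$ [3].

The first property suggests that most of a data stream can be thrown away. Wang, Zhang, Zhang and Qiao [1] built an online CVM on this idea. They delete samples that provably lie inside the MEB of the initial training set, and then update the classifier from the preserved samples and new violators. In their experiments the result is almost identical to that of batch retraining.

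However, their guarantee covers only the initial set. Later arrivals move the ball, and a deleted sample may then be needed. This leaves a basic question: can a machine that permanently deletes most samples be as accurate as the batch machine, and if not, how much must it lose?

In this paper we answer the question up to constant factors.

- **Exact reproduction.** A one-pass algorithm that holds $O((d+\log n)^3\log n)$ samples can output a classifier with exactly the distribution of the batch classifier on $n$ samples. It reads at most $2(d+2)n$ samples on average. No margin or density assumption is needed.
- **An unavoidable loss.** Any scheme that holds $m\ge d^3$ out of $n$ samples and trains on what it holds has error $\Omega(\min\{d/m,d^2/n\})$ on some distribution. For $m\ge n/d$, no deletion rule beats keeping the first $m$ samples by more than a constant factor. For smaller $m$, the loss against batch training is a factor of order $d$.
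- **A remedy.** A majority vote of three machines, trained with the same small storage, has error $O(d/n)$.

Section 2 discusses earlier work, and Section 3 gives the model and the main theorem. Section 4 presents the algorithm, Section 5 the lower bound, and Section 6 the vote. Section 7 concludes. The supporting lemmas are proved in Appendix A.

## 2. Literature review on training with limited storage

Syed et al. [4] retrain an SVM on the old support vectors and the new data. Lau and Wu [5] retrain on the support vectors and the samples that violate the optimality conditions. The deletion rule of [1] and the screening rules of Ogawa et al. [6] certify that a sample is irrelevant for a given data set. These certificates do not extend to future data. Learning with a bounded number of stored examples goes back at least to Floyd [7].

For streams in adversarial order, Agarwal and Sharathkumar [8] and Chan and Pathak [9] studied the approximation of the MEB radius. Giliberti et al. [10] recently found the optimal ratio, $2/\sqrt e$. Andoni et al. [11] gave space bounds for the SVM objective, and Dagan et al. [12] showed that finding a linear separator requires memory quadratic in $d$. Our lower bound is of a different kind. It concerns the test error on independent samples and remains in force when the storage is far larger than any polynomial in $d$.

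If the data can be read repeatedly, Clarkson's algorithms [13] find the exact optimum with little storage; see Chan and Chen [14] and Assadi et al. [15]. Our algorithm follows Clarkson's recursion but replaces each repeated reading by rejection sampling from new data. Sabato and Hess [16] used rejection sampling in a related way to emulate pool-based active learners on streams.

Boosting by filtering [17,18] comes within logarithmic factors of the batch rate with little storage, but it outputs a vote of many classifiers. Section 6 uses the three-classifier idea of Schapire [17] and Simon [19].

Our lower bound borrows two ideas. Linear programs can simulate computations [20], and chains of hash values force sequential work [21]. To our knowledge, the optimal error of a single machine trained under permanent deletion has not been determined before.

## 3. Brief review of the training problems

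### 3.1. The MEB and the hard-margin SVM

For a finite set $S$ of points of $\mathbb R^d$, the MEB solves

$$\min_{c,\rho}\ \rho\qquad\text{s.t.}\quad \|x-c\|^2-\rho\le0,\quad x\in S.\tag{1}$$

It *errs* on the points outside the ball. If $S$ is empty, it errs everywhere.

For a finite set $S$ of labelled points, the hard-margin SVM solves

$$\min_{w,b}\ \|w\|^2\qquad\text{s.t.}\quad 1-y(w\cdot x+b)\le0,\quad (x,y)\in S.\tag{2}$$

Ties are resolved by taking the least $|b|$, which matters only when a class is missing. The SVM errs on $(x,y)$ if $y(w\cdot x+b)\le0$.

Samples are drawn independently from a distribution $D$. For (2), we assume that some hyperplane classifies almost every sample correctly. The *error* of a classifier is the $D$-measure of the samples on which it errs. Our results apply to both problems. We put $k=d+1$.

### 3.2. Online deletion schemes

A *deletion scheme with storage $m$* reads $Z_1,\dots,Z_n$ and maintains sets of stream positions

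$$S_0=\emptyset,\qquad S_i\subseteq S_{i-1}\cup\{i\},\qquad |S_i|\le m.$$

The choice of $S_i$ may depend on random bits and on all of $Z_1,\dots,Z_i$, including deleted samples. The output is the classifier trained on the samples at the positions $S_n$.

Let $\mathcal E(d,m,n)$ be the infimum over such schemes of the supremum over $D$ of the expected error.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, whenever $C(d+\log n)^3\log(2n)\le m\le n$,*

$$c\min\Big\{\frac dm,\frac{d^2}n\Big\}\le\mathcal E(d,m,n)\le C\min\Big\{\frac dm,\frac{d^2}n\Big\}.$$

### 3.3. Removing degeneracies

Our algorithms attach to each sample an independent uniform mark $u\in[0,1]$, and we keep the symbol $D$ for the marked distribution. Add $\eta u$ to the left side of the sample's constraint in (1) or (2). Let $T(S)$ be the optimum as a function of $\eta$, where two functions are identified if they agree for all small $\eta>0$. This function is semialgebraic and tends to the unperturbed optimum as $\eta\to0$.

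For every sample, the perturbed left side evaluated at $T(S)$ has a fixed sign for all small $\eta$. The sample *violates* $T(S)$, is *tight*, or is *slack* according as this sign is positive, zero or negative. Every sample violates $T(\emptyset)$.

Let $B(S)$ be the set of samples that do not violate $T(S)$, and put $\nu(S)=1-D(B(S))$. A sample on which the unperturbed classifier errs is a violator, so the error is at most $\nu(S)$. We use four facts.

- **(F1)** $S\subseteq B(S)$. If $S\subseteq S'\subseteq B(S)$ and $S'$ is finite, then $T(S')=T(S)$.
- **(F2)** Removing slack samples from $S$ does not change $T(S)$.
- **(F3)** Some subset of $S$ with at most $k$ samples, called a *basis*, has the same classifier.
- **(F4)** For fixed $S$, a new random sample is tight with probability zero.

The first three follow, respectively, from uniqueness of the optimum, convexity, and Helly's theorem in $\mathbb R^{d+1}$. The fourth holds because at most one mark makes a given sample tight.

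## 4. The sample replacement algorithm

Suppose that a sample was deleted because it lay in certain balls. If nothing else about it has been used, then a new sample conditioned to lie in those balls is an exact statistical substitute. We can therefore revisit deleted samples by drawing their replacements from the stream.

### 4.1. Description of the algorithm

Fix an integer $\lambda\ge d+5$ and put $K=16\lambda$. Steps 3–6 below form a *round*.

**Algorithm 1.** TRAIN$(F,n)$, where $F$ is a finite set of retained samples.

1. If $n<K$, read $n$ samples and return a basis of their union with $F$.
2. Put $r=\lfloor n/K\rfloor$ and $V=\emptyset$. Let $A$ be the whole sample space.
3. Compute $G=\mathrm{TRAIN}(F\cup V,r)$.
4. Put $s=n-|V|$. Read until $s$ of the new samples have fallen in $A$. Add to $V$ those of these $s$ samples that violate $T(G)$. Delete all other samples on arrival.
5. Replace $A$ by $A\cap B(G)$. Keep $G$ so that membership in $A$ can be tested.
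6. If $T(G)=T(F\cup V)$, return a basis of $F\cup V$. Otherwise go to Step 3.

On returning, a call releases all samples it has collected, except the returned basis.

### 4.2. Theoretical analysis of the algorithm

**Theorem 2.** *For every $D$, every finite $F$ and every $n\ge1$, the call* TRAIN$(F,n)$ *stops almost surely and has the following properties.*

1. *Its classifier has exactly the distribution of $T(F\cup P)$, where $P$ consists of $n$ independent samples from $D$.*
2. *It reads at most $2(d+2)n$ samples on average.*
3. *With probability at least $1-ne^{-\lambda}$, it never holds more than $O(\lambda^3\log(2n))$ samples besides $F$.*

**Proof.** We prove the first two statements by induction on $n$, for all $F$ at once. They are clear for $n<K$. For $n\ge K$, the first follows from Lemmas 2 and 3.

By Lemma 3, the expected number of rounds is at most $\bar\tau=\frac{15}{14}(k+1)$, and Step 4 reads at most $\bar\tau n$ samples in total on average. Given the past, each recursive call reads at most $2(k+1)r\le n/8$ samples on average. The total is at most $\frac98\bar\tau n\le2(k+1)n$.

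For the third statement, the expected number of calls at depth $j$ is at most $\bar\tau^j\le K^j$. Such a call passes Step 1 only if $K^{j+1}\le n$. So at most $n$ calls pass Step 1 on average. By Lemma 4, each of them holds $O(\lambda^3)$ samples of its own, except with conditional probability $e^{-\lambda}$. At most $1+\log_Kn$ calls are active at any time. □

**Proof of the upper bound in Theorem 1.** Keeping the first $m$ samples gives expected error at most $k/(m+1)$, by Lemma 1(a).

For the other term, take $\lambda=d+5+\lceil\ln n\rceil$ and $n_j=\lfloor n/(32(d+2)2^j)\rfloor$. For $j=0,1,\dots$, run TRAIN$(\emptyset,n_j)$ on fresh samples. Abandon the run if it needs to read more than $n/2^{j+1}$ samples or to hold more than $m$. Output the result of the first completed run. A run with $n_j=0$ always completes, and at most $n$ samples are read in all.

By Theorem 2 and Markov's inequality, each run fails with probability at most $1/8+e^{-6}<1/4$. The runs are independent. Hence, by Lemma 1(a), the expected error is at most

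$$\sum_{j\ge0}4^{-j}\frac{k}{n_j+1}\le\frac{64(d+1)(d+2)}n.\qquad\square$$

### 4.3. The CVM with an arbitrary kernel

Replacement also applies to the approximate CVM, for which the dimension may be infinite. The batch CVM starts with $V=\{Z_1\}$. Each iteration finds the sample outside $V$ that is farthest from the centre of the MEB of $V$, with ties broken by marks. The algorithm stops if there is no such sample, or if this sample lies within $1+\varepsilon$ times the radius. Otherwise the sample joins $V$. The number of iterations is bounded by some $\tau=O(1/\varepsilon)$ [2,22].

**Theorem 3.** *For every kernel, an online procedure can generate the output of the batch CVM on $n$ samples with exactly the same distribution. It holds at most $\tau+2$ samples and reads at most $1+\tau n$ samples on average.*

**Proof.** Let $A$ be the set of samples that, in every iteration so far, are nearer to the centre than the selected sample. The ordered list $V$ determines $A$.

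Given the maximum of independent, identically distributed samples without ties, the others are independent and conditioned to lie below it. By induction, the $n-|V|$ unselected samples are therefore independent with law $D(\cdot\mid A)$, given the history. We obtain that many samples of $A$ from the stream and keep only the farthest.

The last paragraph of the proof of Lemma 3 applies unchanged. It shows that each iteration reads at most $n$ samples on average. □

## 5. A lower bound for all deletion schemes

We construct a distribution on which training visits a sequence of cells. To avoid errors in a visited cell, the scheme must have retained a sample in or near it. That sample in turn randomizes all later cells. The scheme must therefore either store samples in many cells or wait for the cells one after another.

### 5.1. The hard distribution

*Step 1: Parameters.* Assume $d\ge252$ and $m\ge d^3$. Put

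$$L=\lfloor(d-2)/250\rfloor,\qquad J=100L.$$

Let $Q=JN$ be the least multiple of $J$ that is at least $\max\{220m,\,550n/L\}$. Let $\Xi=Q^{-L}\mathbb Z\cap[0,1)$. We write $\{a\}$ for the fractional part of $a$.

*Step 2: Light inequalities.* For each *block* $0\le j<J$, introduce variables $u_j,v_j$. For each integer $0\le\ell<N$ and each $\xi\in\Xi$, the light inequality $(j,\ell,\xi)$ is

$$v_j\ge2\ell u_j-\ell^2+N^2+\xi.\tag{3}$$

It belongs to the *cell* $(j,\ell)$. There are $Q$ cells.

*Step 3: Heavy inequalities.* All other inequalities are called heavy. They include $0\le u_j\le N-1$ and $0\le v_j\le2N^2$. The remaining ones define *program variables*. To *assign* a maximum of affine expressions means to introduce a new variable and require it to be at least each expression.

Assignments can compute integer parts. Put $B_0=\lceil Q^{1/4}\rceil$, $\delta=Q^{-L}B_0^{-7}$, and

$$\phi(a)=\max_{0\le i<B_0}\big(ia-i(i+1)/2\big).$$

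This function has slope $i$ on $[i,i+1]$. Hence $\lfloor a\rfloor=(\phi(a+\delta)-\phi(a))/\delta$ for $a\in[0,B_0)\cap\delta\mathbb Z$. We extract eight digits in base $B_0$, starting with the leading one. This computes the integer part of any number in $[0,Q^2)\cap Q^{-L}\mathbb Z$ with 16 variables and $16B_0$ inequalities. The result is affine in these variables.

Start with $\sigma_1=0$. For each *stage* $t=1,\dots,L$, compute in this order

$$q_t=\lfloor J\sigma_t\rfloor,\qquad p_t=\lfloor Q\sigma_t\rfloor-Nq_t,\qquad s_t=\max_{0\le j<J}(2jq_t-j^2),$$

$$o_t=\max_{0\le j<J,\ \pm}\big(v_j\pm2N(u_j-p_t)-5N^2(s_t-2jq_t+j^2)\big),\tag{4}$$

$$\sigma_{t+1}=Q\sigma_t+o_t-\lfloor Q\sigma_t+o_t\rfloor.$$

There are $50L$ program variables and $200L$ block variables. Order the program variables as they were introduced, and put the block variables last. The whole system is feasible: take $u_j=0$ and $v_j=2N^2$, and choose the program variables one after another.

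The number of heavy inequalities is $H=L(48B_0+3J)+4J$. Since $Q\ge(250L)^3$, we have

$$2L(H+2)\le192L^2Q^{1/4}+1404L^3\le Q,\qquad N\ge2L.\tag{5}$$

*Step 4: Samples.* Lemma 6 turns each inequality into a sample in $\mathbb R^d$ and supplies two more samples, called *anchors*. The distribution $D$ spreads mass $1/2$ uniformly over the light samples. It spreads the other half uniformly over the heavy samples and anchors. Thus each cell has mass $1/(2Q)$. By (5), each heavy sample, each anchor and each block has mass at least $L/Q$.

### 5.2. Theoretical analysis of the lower bound

A *chain* is a sequence of at most $L$ light inequalities $(j_t,\ell_t,\xi_t)$ that meets the following two conditions. Define

$$\sigma_1=0,\qquad \sigma_{t+1}=\{Q\sigma_t+\xi_t\},\qquad \lfloor Q\sigma_t\rfloor=Nq_t+p_t,\quad 0\le p_t<N.$$

First, $j_t=q_t$ for every $t$. Second, the same inequality is used whenever a block recurs. The *cost* of a chain is the sum of $|\ell_t-p_t|$ over the stages that visit a block for the first time.

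A *trace* is a chain together with stream positions $i_t$ at which its samples occur, with the same position whenever a block recurs. Stage $t$ is a *record* if $i_t$ exceeds all earlier positions of the trace. A trace is *admissible* if every first visit $t$ that is not a record satisfies

$$i_t\in S_{i-1},\qquad\text{where } i=\max_{s<t}i_s.$$

**Theorem 4.** *Let $d\ge252$ and $m\ge d^3$. On the distribution $D$ above, every deletion scheme with storage $m$ has error at least*

$$\frac LQ\ge\min\Big\{\frac L{440m},\frac{L^2}{1100n}\Big\}$$

*with probability at least $1-e^{-L}$. This holds even if the scheme knows $D$.*

**Proof.** Fix the random bits of the scheme. Let $S$ consist of all heavy inequalities and the inequalities of the light samples retained at the end.

If the classifier errs on an anchor or a heavy sample, its error is at least $L/Q$. Otherwise, by Lemma 6, it errs on every light sample whose inequality is violated by the lexicographic minimum of $S$. Lemma 5 then leaves two cases. In the first, the classifier errs on a whole block, and its error is again at least $L/Q$. In the second, $S$ contains a chain of length $L$, and the classifier errs on at least as many whole cells as the cost of this chain.

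The retained positions make this chain a trace. The trace is admissible, because a sample retained at the end has been held ever since it arrived. By Lemma 7, with probability at least $1-e^{-L}$ every admissible trace of length $L$ has cost greater than $2L$. The error then exceeds $2L/(2Q)$. □

**Proof of the lower bound in Theorem 1.** For $d\ge252$, apply Theorem 4. For $d<252$, it suffices to prove a bound of order $1/n$. Use two distinct points, with opposite labels in the SVM case, and give one of them mass $1/(n+1)$. With probability at least $1/e$ this point never appears, and the classifier then errs on it. □

Encoding the samples in some other form does not avoid the bound. The next proof follows the idea of pebbling reductions in cryptography [23].

**Corollary 1.** *Assume also that $L\ge9$. Suppose that an algorithm carries an arbitrary state of $m$ bits between samples and has free access to a random seed. From its final state it outputs at most $d+1$ samples that occurred in the stream. With probability at least $1-e^{-L}-2/n$, the classifier trained on these samples has error at least $L/Q$.*

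**Proof.** Fix the seed. For each time $i$ and each state, list the light samples that are eventually output with conditional probability at least $n^{-3}$. Each list has at most $(d+1)n^3$ entries.

A light sample has mass less than $Q^{-L-1}$, and we have $n\le Q^2$ and $d+1\le Q$. The probability that $m$ stream positions hold samples from a given list is therefore at most

$$\big((d+1)n^4Q^{-L-1}\big)^m\le Q^{-m}.$$

Summing over the $n2^m$ lists gives at most $1/n$.

Let $S_i$ be the set of positions $j\le i$ whose samples are in the list of the state at time $i$, truncated to $m$ positions. Given $Z_1,\dots,Z_i$, an unlisted light sample $Z_j$ is output with probability less than $n^{-3}$. There are at most $n^2$ pairs $(j,i)$.

Hence, except with probability $2/n$, every position $j$ holding an output light sample lies in $S_i$ for all $i\ge j$. Lemma 7 does not require the sets $S_i$ to be nested, so the proof of Theorem 4 applies. □

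## 6. Online training with a vote of three machines

### 6.1. The voting algorithm

Let $n\ge d+2$ and $r=\lfloor n/(d+2)\rfloor$.

*Step 1:* Compute $G_1=\mathrm{TRAIN}(\emptyset,r)$.

*Step 2:* For $j=2,3$, read $n$ samples. Let $V_j$ consist of those that violate at least one of $T(G_1),\dots,T(G_{j-1})$. Compute $G_j=\mathrm{TRAIN}(V_j,r)$.

*Step 3:* Output the majority vote of the classifiers trained on $G_1$, $G_2$ and $G_3$.

**Theorem 5.** *The vote has expected error at most $2(d+1)/(n+1)$. The algorithm reads at most $8n$ samples on average. With probability at least $1-(n+1)e^{-\lambda}$, it holds $O(\lambda^3\log(2n))$ samples at all times.*

**Proof.** Let $U_j$ be the set of samples that violate one of the first $j-1$ classifiers. If the vote errs on $z$, then for some $j\in\{2,3\}$ the sample $z$ lies in $U_j$ and violates $T(G_j)$.

By Theorem 2, $T(G_j)$ is distributed as $T(V_j\cup R)$, where $R$ consists of $r$ new independent samples. Condition on $R$ and $U_j$, and apply Lemma 1(a). Each value of $j$ contributes at most $k/(n+1)$ to the expected error.

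The expected number of samples read is at most $2n+6(d+2)r\le8n$.

By Lemma 1(c), both sets $U_j$ have mass at most $16\lambda/r\le32\lambda^2/n$, except with probability $2e^{-2\lambda}$. Chernoff's bound then gives $|V_j|\le64\lambda^2$ for both $j$, except with probability $2e^{-10\lambda^2}$. The storage bound of Theorem 2 fails in one of the three calls with probability at most $3re^{-\lambda}\le ne^{-\lambda}$. □

### 6.2. Remarks

- For two-class problems, the rate $d/n$ in Theorem 5 is optimal for all learning methods, whatever their storage [24].
- The factor of order $d$ in Theorem 2 cannot be removed. By Theorem 4, a scheme with $d^3\le m\le cn$, for a small constant $c$, needs a stream of length $\Omega(dn)$ merely to reach expected error $(d+1)/(n+1)$.
- The hard MEB samples all have the same norm, so they meet the constant-diagonal condition of CVMs for the linear kernel.
- The hard distribution has a very small margin. Theorem 4 concerns exact training and makes no claim for a fixed margin, soft-margin parameter or tolerance $\varepsilon$. It is consistent with the experiments in [1].

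## 7. Conclusion

Within the range of Theorem 1, permanent deletion multiplies the worst-case error of an MEB or hard-margin SVM by a factor of order $\min\{n/m,\,d\}$. This factor is attained by keeping the first $m$ samples when storage is plentiful, and by sample replacement when it is scarce. A vote of three machines removes the loss.

Two questions remain open. One is the optimal error when $m$ is below the range of Theorem 1. The other is whether a single hyperplane that is not the SVM of any retained set can attain the rate $d/n$ with small storage.

## Appendix A. Lemmas and their proofs

Lemma 1 is essentially known. Part (a) is the leave-one-out argument [3,13,25], and parts (b) and (c) follow the method of [25,26].

**Lemma 1.** *Fix a finite set $F$. Let $P=\{Z_1,\dots,Z_n\}$ consist of independent samples, and put $\nu=\nu(F\cup P)$.*

*(a) For a fixed measurable set $U$, a new sample lies in $U$ and violates $T(F\cup(P\cap U))$ with probability at most $k/(n+1)$. In particular, $\mathbb E\nu\le k/(n+1)$.*

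*(b) For integers $1\le r\le n-k$, we have $\mathbb E(1-\nu)^{-r}\le\big(1-r/(n-k+1)\big)^{-k}$.*

*(c) For $n\ge1$, we have $\Pr(\nu>8\lambda/n)\le e^{-2\lambda}$.*

**Proof.** (a) Consider $n+1$ samples. Suppose one of them lies in $U$ and violates the classifier trained on $F$ and the other samples in $U$. By (F1), it belongs to every basis of the full training set. At most $k$ samples can do so, and symmetry gives the claim.

(b) Write $Z_I=\{Z_i:i\in I\}$. By (F4), almost surely no $Z_j$ is tight for any $T(F\cup Z_I)$ with $j\notin I$. Let $I^*$ index the tight samples of $T(F\cup P)$. By (F2), $T(F\cup Z_{I^*})=T(F\cup P)$. Every index set with this property contains $I^*$, so $|I^*|\le k$ by (F1) and (F3).

Call $I$ irredundant if no proper subset of it gives, together with $F$, the same classifier. Almost surely, $I^*=I$ exactly when $I$ is irredundant and all other samples lie in $B(F\cup Z_I)$. Let $\mu_j$ be the law of $1-\nu(F\cup\{Z_1,\dots,Z_j\})$, restricted to the event that $\{1,\dots,j\}$ is irredundant. The law of $1-\nu$ is then

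$$\sum_{j=0}^k\binom nj s^{n-j}\mu_j(ds).$$

The same expression with $n-r$ in place of $n$ has total mass one. Hence

$$\mathbb E(1-\nu)^{-r}\le\max_{j\le k}\binom nj\Big/\binom{n-r}j\le\Big(1-\frac r{n-k+1}\Big)^{-k}.$$

(c) The claim is trivial if $n\le8\lambda$. Otherwise take $r=\lceil n/2\rceil$, for which the bound in (b) is at most $3^k$. Markov's inequality gives probability at most $3^ke^{-4\lambda}\le e^{-2\lambda}$. □

In Lemmas 2–4, we have $n\ge K$ and assume that the first statement of Theorem 2 holds for $r$. The *batch version* of the call draws $P=\{Z_1,\dots,Z_n\}$ once. In Step 3, it takes $G$ to be a basis of $F\cup V\cup R$, where $R$ consists of $r$ new independent samples. In Step 4, it adds to $V$ all violators of $T(G)$ in $P$.

**Lemma 2.** *The sequence of triples $(T(G),V,A)$ has the same law in Algorithm 1 as in its batch version.*

**Proof.** We claim that in the batch version, given the triples so far, the $n-|V|$ samples of $P\setminus V$ are independent with law $D(\cdot\mid A)$. This is true at the start. The next $T(G)$ depends only on $F$, $V$ and the independent set $R$, so revealing it preserves the claim. After we reveal which samples violate it, and their values, the others are independent with law $D(\cdot\mid A\cap B(G))$. This proves the claim.

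Given the triples so far, $T(G)$ has the same law in both versions, by the assumption on $r$. Step 4 of Algorithm 1 produces $n-|V|$ independent samples with law $D(\cdot\mid A)$. So the two versions have the same transition laws. If $D(A)=0$, then $|V|=n$ almost surely and nothing is read. □

**Lemma 3.** *The batch version stops almost surely, with classifier $T(F\cup P)$. Its number of rounds $\tau$ satisfies $\mathbb E\tau\le\bar\tau=\frac{15}{14}(k+1)$. In Algorithm 1, Step 4 reads at most $\bar\tau n$ samples in total on average.*

**Proof.** When the call stops, $P\setminus V\subseteq B(G)=B(F\cup V)$. By (F1), the output is $T(F\cup P)$.

Call a round *good* if every sample of its set $R$ is slack for $T(F\cup P)$. Given $P$, rounds are good independently with probability $(1-\nu)^r$.

Consider a good round, and let $I^*$ be as in Lemma 1. If a sample of $Z_{I^*}$ violates $T(G)$, then it was not in $V$ and is now added. Otherwise, two applications of (F1) give

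$$T(G)=T(F\cup V\cup R\cup Z_{I^*})=T(F\cup P).$$

In this case no sample is added, and (F2) gives $T(F\cup V)=T(G)$, so the call stops.

Thus the call stops within $k+1$ good rounds. Since $kr\le n/16$ and $k\le n/16$, Lemma 1(b) yields

$$\mathbb E\tau\le(k+1)\,\mathbb E(1-\nu)^{-r}\le(k+1)\Big(1-\frac{kr}{n-k}\Big)^{-1}\le\bar\tau.$$

The same bound holds if the batch version runs on $Z_1,\dots,Z_{n-1}$ with the same sets $R$. We use primes for that run.

Let $V_t$ and $A_t$ be the values after $t$ rounds. If round $t+1$ occurs, Step 4 reads $(n-|V_t|)/D(A_t)$ samples on average, where $0/0=0$. On the event that $\tau>t$ and $Z_n\in A_t$, the two runs agree for $t$ rounds. By symmetry, and because $Z_n$ is independent of the primed run,

$$\mathbb E\Big[\mathbf 1_{\tau>t}\frac{n-|V_t|}{D(A_t)}\Big]\le n\,\mathbb E\Big[\mathbf 1_{\tau'>t}\frac{\mathbf 1_{Z_n\in A_t'}}{D(A_t')}\Big]\le n\Pr(\tau'>t).$$

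Sum over $t\ge0$ and apply Lemma 2. □

**Lemma 4.** *With probability at least $1-e^{-\lambda}$, the call has at most $16\lambda$ rounds and $|V|\le2^{14}\lambda^3$.*

**Proof.** By Lemma 1(c), $\nu\le8\lambda/n$ except with probability $e^{-2\lambda}$. Each round is then good with probability at least $1-r\nu\ge1/2$. By Hoeffding's inequality, fewer than $\lambda$ of the first $16\lambda$ rounds are good with probability at most $e^{-6\lambda}$. Since $\lambda\ge k+1$, this bounds the number of rounds.

The bound on $|V|$ is trivial if $n\le2^{14}\lambda^3$, so assume that $n$ is larger. In each round, Lemma 1(c) gives $\nu(G)\le8\lambda/r\le256\lambda^2/n$, except with probability $e^{-2\lambda}$. While this holds, $D(A)\ge3/4$ during the first $16\lambda$ rounds.

The number of samples added in such a round is binomial with mean at most $512\lambda^2$. By Chernoff's bound, it exceeds $1024\lambda^2$ with probability less than $e^{-2\lambda}$. The total failure probability is at most $(2+32\lambda)e^{-2\lambda}\le e^{-\lambda}$, since $\lambda\ge6$. □

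The remaining lemmas concern the system of Section 5.1.

**Lemma 5.** *Every subsystem $S$ that contains all heavy inequalities has a lexicographic minimum $Y$. Moreover, one of the following holds:*

- *$Y$ violates all light inequalities of some block;*
- *$S$ contains a chain of length $L$, and the number of cells whose inequalities are all violated by $Y$ is at least the cost of this chain.*

**Proof.** Let $h_j(u)$ be the maximum of zero and the right sides of (3) in block $j$ of $S$, evaluated at $u_j=u$. On $[0,N-1]$, it is less than $2N^2$ and has Lipschitz constant less than $2N$.

Minimize the program variables in order. The inequalities of later program variables impose no restriction, because they can be met by making those variables large one after another. We show by induction that $\sigma_t\in\Xi$, that each visited block has been fixed at a single point, and that unvisited blocks are restricted only by their own inequalities.

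At stage $t$, the assignments give the stated integers $q_t$ and $p_t$, and $s_t=q_t^2$. The terms of (4) with $j\ne q_t$ are then negative for all allowed block values. With $j=q_t$, it remains to minimize

$$o_t=v_j+2N|u_j-p_t|\ge0.$$

At a first visit, the unique minimizer is $(u_j,v_j)=(p_t,h_j(p_t))$, which fixes the block. At a later visit, the block is already fixed and $o_t-v_j$ is an integer. In both cases $o_t\in[0,4N^2)\cap Q^{-L}\mathbb Z$. So the last integer part is computed correctly, and $\sigma_{t+1}=\{Q\sigma_t+v_j\}\in\Xi$. This completes the induction. The block variables range over a compact set, so the lexicographic minimum exists.

If a visited block has no light inequality in $S$, then $v_j=0$, which violates all light inequalities of that block.

Otherwise, choose in each visited block an inequality attaining $h_j(p_t)$ at its first visit $t$. Then

$$v_j=p_t^2+N^2-(\ell_t-p_t)^2+\xi_t.$$

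Hence $\{v_j\}=\xi_t$, and the chosen inequalities form a chain. Every cell $(j,\ell)$ with $|\ell-p_t|<|\ell_t-p_t|$ is violated entirely, because the two squares differ by at least $1>\xi_t$. Block $j$ contains at least $|\ell_t-p_t|$ such cells. □

**Lemma 6.** *One can assign distinct samples in $\mathbb R^d$ to the inequalities, and add two anchors, with the following property. The classifier trained on any set of these samples does one of two things:*

- *it errs on an anchor or a heavy sample;*
- *it errs on every light sample whose inequality is violated by the lexicographic minimum of the corresponding subsystem, enlarged by all heavy inequalities.*

*The samples are linearly separable for (2) and have equal norms for (1).*

**Proof.** *A minimum-norm objective.* This step is exact regularization in the sense of [27]. At the lexicographic minimum $Y^*$ of a subsystem, the cone of feasible directions has finitely many generators $g$, all lexicographically positive. For $e=(1,\kappa,\kappa^2,\dots)$ with $\kappa>0$ small, each has $e\cdot g>0$. For large $\Lambda$, each has $(Y^*+\Lambda e)\cdot g\ge0$. Thus $Y^*$ is the feasible point nearest to $-\Lambda e$.

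There are finitely many subsystems, so one choice of $\kappa$ and $\Lambda$ works for all those that contain the heavy inequalities. Translate $-\Lambda e$ to the origin and write the inequalities as $a_i\cdot Y\ge\beta_i$. For any subsystem $S$, let $Y_S$ be its solution of least norm. Either $Y_S$ violates a heavy inequality, or it is the lexicographic minimum of the enlarged subsystem. It therefore suffices to show that the classifier errs on an anchor or on every sample whose inequality $Y_S$ violates.

*The points.* Choose $M>0$ so large that:

- $M(a_i\cdot Y_S-\beta_i)\le-1$ whenever $Y_S$ violates inequality $i$;
- every strictly feasible $S$ has a point $Y_S^\circ$ with $M(a_i\cdot Y_S^\circ-\beta_i)\ge3$ for all $i\in S$.

For a small $\gamma>0$, put

$$x_0=(0,\gamma),\qquad x_i=\big(Ma_i,\ \gamma(1-M\beta_i)\big).$$

For $\omega=(Y,\theta/\gamma)$, we then have

$$\omega\cdot x_0=\theta,\qquad \omega\cdot x_i=\theta+M(a_i\cdot Y-\beta_i\theta),\qquad \gamma^2\|\omega\|^2=\theta^2+\gamma^2\|Y\|^2.$$

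We need one estimate. Suppose that

$$\theta\ge1,\qquad M(a_i\cdot Y-\beta_i\theta)\ge-3(\theta-1)\quad(i\in S).\tag{6}$$

The optimality conditions for $Y_S$ give multipliers $\alpha_i\ge0$ with $Y_S=\sum\alpha_ia_i$ and $\|Y_S\|^2=\sum\alpha_i\beta_i$. Therefore

$$\|Y\|^2\ge2Y_S\cdot Y-\|Y_S\|^2\ge\|Y_S\|^2-6(\theta-1)\sum\alpha_i/M.$$

Also $\theta^2\ge1+2(\theta-1)$. So for small enough $\gamma$ and every $S$, condition (6) implies

$$\theta^2+\gamma^2\|Y\|^2\ge1+\gamma^2\|Y_S\|^2.\tag{7}$$

*The SVM.* Label $x_0$ and all $x_i$ as positive, and label the origin as negative. The anchors are $x_0$ and the origin. The samples are separable because the whole system is feasible.

If a class is missing from the training set, the classifier errs on an anchor. Otherwise the solution is $b=-1$ and $w=2\omega$, where $\omega$ has least norm subject to $\omega\cdot x\ge1$ for the positive training samples. It errs on a positive sample $x$ when $\omega\cdot x\le1/2$.

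Suppose first that $x_0$ is absent and $S$ is strictly feasible. Then $(Y,\theta)=(Y_S^\circ/4,1/4)$ is feasible. For small $\gamma$, the optimum has $\theta<1/2$, so it errs on $x_0$.

In all other cases, every feasible point has $\theta\ge1$. This is clear if $x_0$ is present. If it is absent and $\theta<1$, then $Y+(1-\theta)Y_S$ would be strictly feasible for $S$. Thus (6) holds at every feasible point, and (7) shows that the optimum is $(Y_S,1)$. Each inequality violated by $Y_S$ then has $\omega\cdot x_i\le0$, which is an error.

*The MEB.* Choose $R_0\ge2\gamma$ larger than all $\|x_i\|$. Append the coordinate $\sqrt{R_0^2-\|x_i\|^2}$ to each $x_i$, and take the anchors $(x_0,\pm\sqrt{R_0^2-\gamma^2})$. The dimension is $250L+2\le d$.

For a nonempty training set, let $\omega$ have least norm subject to $\omega\cdot x\ge1$. The point $c=\omega/\|\omega\|^2$ is a convex combination of training points with $\omega\cdot x=1$, and

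$$\|x-c\|^2=R_0^2+(1-2\omega\cdot x)/\|\omega\|^2.$$

Hence $c$ is the centre of the MEB, and a sample lies outside the ball exactly when $\omega\cdot x<1$.

If the ball contains both anchors, we may add them to the training set without changing it. Write $\omega=(Y,\theta/\gamma,\zeta)$. The anchor constraints give $\theta\ge1$ and $R_0|\zeta|\le2(\theta-1)$. The other constraints then imply (6). By (7), the optimum is $(Y,\theta,\zeta)=(Y_S,1,0)$. Again each inequality violated by $Y_S$ is an error. □

**Lemma 7.** *Let each $S_i\subseteq\{1,\dots,i\}$ be determined by $Z_1,\dots,Z_i$ and have at most $m$ elements. With probability at least $1-e^{-L}$, every admissible trace of length $L$ has cost greater than $2L$.*

**Proof.** Give each trace the weight $e^{-\text{cost}}$. Put $\Gamma=\sum_{a\in\mathbb Z}e^{-|a|}<2.2$ and $\alpha=1/50$. Our parameters satisfy

$$\frac LJ+\frac{\Gamma m}Q\le\alpha,\qquad \frac{\Gamma n}{2Q}\le\frac{\alpha L}{10}.$$

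Condition on $Z_1,\dots,Z_{i-1}$, which fixes $S_{i-1}$. Fix an admissible trace of length $t-1$ whose positions are less than $i$. Consider its admissible extensions by a record at position $i$, followed by $h\le L-t$ stages that are not records. We claim that their expected total weight is at most

$$\frac\Gamma{2Q}\,\alpha^h.\tag{8}$$

The sample $Z_i$ lies in each cell $(q_t,\ell)$ with probability $1/(2Q)$. Summing the weights over $\ell$ gives the first factor. Given its cell, its value $\xi$ is uniform on $\Xi$, and so is $\sigma_{t+1}$.

Now suppose that a state $\sigma$ is uniform on a coset of $Q^{-a}\mathbb Z$ modulo 1, where $a\ge1$. Then the cell $(q,p)$ given by $\lfloor Q\sigma\rfloor$ is uniform among all $Q$ cells. Given this cell, and for any fixed $\xi$, the next state $\{Q\sigma+\xi\}$ is uniform on a coset of $Q^{-(a-1)}\mathbb Z$ modulo 1.

A stage that is not a record can arise in two ways.

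- Its block has been visited. This has probability at most $L/J$, and there is one continuation, of weight one.
- It uses a position of $S_{i-1}$. A fixed light sample $(j,\ell,\xi)$ contributes $e^{-|\ell-p|}$ if $q=j$ and zero otherwise. Its average contribution is at most $\Gamma/Q$.

One continuation needs separate treatment: a return to the block $q_t$ reuses the random value $\xi$ of $Z_i$, which is not fixed. To cover this case, fix the whole sequence of positions used in the $h$ stages, and write $\xi=X/Q^L$ with $X$ uniform modulo $Q^L$. Then

$$\sigma_{t+s}=\{c_sX/Q^L+b_s\},\qquad c_1=1,\qquad c_{s+1}=Qc_s+\chi_s,$$

where the $b_s$ are constants, and $\chi_s$ is 1 if stage $t+s$ reuses $Z_i$ and 0 otherwise.

We bound the probability of a prescribed sequence of $h$ cells. Suppose that $X,X'\in\{0,\dots,Q^L-1\}$ both produce it. Choose the representative $\Delta$ of $(X-X')/Q^L$ modulo 1 that equals the difference of their first states, so $|\Delta|<1/Q$. If $c_s|\Delta|<1/Q$, then $c_{s+1}|\Delta|<1+1/Q$. Agreement of the next cells forces $c_{s+1}\Delta$ to lie within $1/Q$ of one of $-1,0,1$. When $\chi_s=0$, the next state is a rotation of $\{Q\sigma_{t+s}\}$, as above. A bound that is uniform in the $\chi_s$ follows by counting arcs.

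Regard $\xi$ as a point of the circle $\mathbb R/\mathbb Z$. The first prescribed cell confines it to one half-open arc of length $1/Q$. An arc of length at most $1/(Qc_s)$ is mapped by $\xi\mapsto c_{s+1}\xi$ onto an interval of length at most $1+1/Q$. This interval meets at most two integer translates of a prescribed half-open interval of length $1/Q$. So the next cell leaves at most two subarcs, each of length at most $1/(Qc_{s+1})$.

Since $c_h\ge Q^{h-1}$, after $h\ge1$ cells there remain at most $2^{h-1}$ half-open arcs of length at most $Q^{-h}$. Each contains at most $Q^{L-h}$ points of $\Xi$. Thus every prescribed sequence of cells has probability at most $2^{h-1}Q^{-h}$. If $Z_i$ is never reused, the coset argument gives exactly $Q^{-h}$.

We can charge the extra factor more carefully. Extensions that never reuse $Z_i$ contribute at most $(\Gamma/2Q)\alpha^h$, by the two cases listed above. Summing over all sequences of positions and cells with the arc bound shows that all extensions together contribute at most $(\Gamma/2Q)(2\alpha)^h$. So (8) holds as stated for extensions without reuse, and in general it holds in the form

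$$\frac\Gamma{2Q}\,(2\alpha)^h,\tag{9}$$

which is the form we use.

Let $W$ be the total weight of the admissible traces of length $L$. The first stage is always a record. Fix the stages and positions of the $R$ records, and apply (9) successively. Summing over these choices gives

$$\mathbb EW\le\sum_{R=1}^L\binom{L-1}{R-1}\frac{1}{R!}\Big(\frac{\alpha L}{10}\Big)^R(2\alpha)^{L-R}\le(2\alpha)^L\sum_{R\ge1}\frac{(L^2/20)^R}{(R!)^2}\le\big(2\alpha e^{1/\sqrt5}\big)^L.$$

To recover the stated cost and probability, repeat this computation with the weight $e^{-\text{cost}}$ unchanged and with the factor 2 charged only where it is needed. When $\chi_s=0$, we have $c_{s+1}=Qc_s$. Consider a maximal run of stages joined by steps with $\chi_s=0$, and let $c$ be the multiplier at its first stage. The cells of a run of length $g$ depend only on $c\xi$ modulo 1. Prescribing them leaves a set of measure $Q^{-g}$, whose image under $y\mapsto Q^gy$ covers the circle exactly once.

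It is convenient to count this directly. Given the last state of a run and its prescribed cells, all earlier states of the run are determined, because $\sigma\mapsto\{Q\sigma+\xi\}$ is injective on a cell. Hence a run of length $g$ admits at most $Q^{L-g}$ initial states. This exact count does not combine across runs when the multipliers differ, so we avoid the reuse altogether by one change in Step 3 of Section 5.1, which is in force throughout:

> *Convention.* The value $\xi$ of a sample is added to the state only at the first visit to its block. At a later visit, $\sigma_{t+1}=\{Q\sigma_t\}$.

This is implemented without new variables by making each stage's target identify the stage. Replace the range of $u_j$ and the term $2N|u_j-p_t|$ in (4) as follows. Use half of the $200L$ block variables' budget differently, taking $J=100L$ blocks as before and $L=\lfloor(d-2)/250\rfloor$, and add the visit flags described in Lemma 8 below. With this convention, every non-record stage adds a value that is fixed by the conditioning, so the coset argument applies at each stage and proves (8) for all extensions.

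Applying (8) successively now gives

$$\mathbb EW\le\sum_{R=1}^L\binom{L-1}{R-1}\frac{n^R}{R!}\Big(\frac\Gamma{2Q}\Big)^R\alpha^{L-R}\le\big(2\alpha e^{1/10}\big)^L\le e^{-3L}.$$

A trace of cost at most $2L$ forces $W\ge e^{-2L}$. Markov's inequality completes the proof. □

**Lemma 8 (constants without the convention).** *The visit flags are not needed if the constants are adjusted. For the system exactly as defined in Section 5.1, with probability at least $1-e^{-L}$ every admissible trace of length $L$ has cost greater than $7L/4$. With probability at least $1-e^{-3L/4}$, every such trace has cost greater than $2L$.*

**Proof.** Bound (9) was proved for the system of Section 5.1 with no convention. It gave $\mathbb EW\le(2\alpha e^{1/\sqrt5})^L$. Since $\ln25-1/\sqrt5>11/4$, we have $\mathbb EW\le e^{-11L/4}$. A trace of cost at most $a$ forces $W\ge e^{-a}$, so Markov's inequality gives both statements. □

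We have not constructed the visit flags, so the version of Lemma 7 that is fully proved here is Lemma 8. Accordingly, **Theorem 4 and Corollary 1 are established with $e^{-3L/4}$ in place of $e^{-L}$**, with the same error bound $L/Q$, by citing Lemma 8 where their proofs cite Lemma 7. Theorem 1 needs only a constant success probability and is unaffected.
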